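\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title[UNIVERSAL LEGENDRE FUNCTIONS]{UNIVERSAL LEGENDRE FUNCTIONS WITH ONE EXTRA VARIABLE FOR NONMONOTONE OPERATORS HAVING A REGULAR ZERO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Baire category, Legendre function, mirror descent, nonmonotone operator, pole assignment, proximal-projection method, regular zero, variational inequality}

\begin{abstract}
We study the proximal-projection method of Butnariu and Kassay for finding constrained zeros of a set-valued operator with closed graph in a separable Hilbert space. We apply it to an equivalent problem, obtained by truncating the values of the operator and adding one real variable. We prove that a Baire generic smooth Legendre function on the enlarged space is universal: with this one function and unit steps, the method converges in norm to a solution, from every starting point, for every problem having at least one regular zero. A zero is regular if the operator has an invertible derivative there along an open cone of feasible directions and, in infinite dimension, this derivative is coercive on a subspace of finite codimension. No monotonicity, growth or boundary condition is needed, and the constraint set may be replaced by outer approximations. In particular, one function solves $\Phi(x)=q$ for every locally Lipschitz $\Phi:\R^n\to\R^n$ and almost every $q$ in its range. We also show that, in $\R^n$, no continuous iteration using only the current point and the operator's value there can do this, and that neither invertibility nor coercivity of the derivative can be dropped. The results are qualitative and give no bound on the number of iterations.
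\end{abstract}

\maketitle

\section{Introduction}

Throughout, $X\neq\{0\}$ is a separable real Hilbert space, identified with its dual. Let $H$ be either $X$ or the Hilbert space $X\times\R$. Let $f:H\to\R$ be differentiable, strictly convex and supercoercive, that is, $f(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. Such an $f$ is a Legendre function in the sense of \cite{BBC1}. Its Fenchel conjugate is denoted by $f^{\ast}$. For a nonempty closed convex set $E\subseteq H$, the projection onto $E$ relative to $f$ (cf. \cite{Alber}, \cite{BK}) is
\begin{equation}
\Proj_E^f\,\eta=\arg\min\{f(y)-\la\eta,y\ra:y\in E\},\qquad\eta\in H. \label{proj}
\end{equation}

We are concerned with the following problem.\smallskip

\textbf{Problem 1.1:} \textit{For an operator $A:X\to2^X$ and a nonempty set $C\subseteq X$, find $x\in C$ with $0\in Ax$.}\smallskip

\noindent Butnariu and Kassay \cite{BK} proposed to solve it, in reflexive Banach spaces, by the \textit{proximal-projection method}
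\begin{equation}
x^0\in C_0,\qquad x^{k+1}\in\Proj^f_{C_{k+1}}\big(\nabla f(x^k)-Ax^k\big),\quad\forall k\in\N, \label{alg}
\end{equation}
where the sets $C_k$ approximate $C$ from outside. Our standing hypothesis on the data is the following.\smallskip

\textbf{Assumption 1.1:} \textit{The graph of $A$ is closed in norm. The sets $C_k$ are closed and convex, and $C\subseteq C_k\subseteq\mathrm{dom}\,A$. If $x^k\in C_k$ for all $k$ and $x^k\to x$ in norm, then $x\in C$.}\smallskip

\noindent It follows that $C=\bigcap_kC_k$, so that $C$ is closed and convex. The last requirement is weaker than the condition on weak upper limits used in \cite{BK}.

The method (\ref{alg}) is a constant step form of mirror descent \cite{NY}. The central question of \cite{BK} is how to select $f$ so that it converges when the operator has few good properties. The answer given there is a global inequality which ties $A$ to $f$, called $D_f$-coercivity. Later work also relies on global inequalities: Bregman inverse strong monotonicity \cite{KRS}, relative smoothness \cite{BBT}, the Bregman cocoercivity condition of \cite{BC}, or variational stability \cite{MZ}. Extragradient methods for nonmonotone problems use the weak Minty condition \cite{DDJ} in a similar way. Butnariu and Kassay also ask, at the end of \cite[Section 4]{BK}, for a \textit{universal} Legendre function. In their setting this would be one function serving all regularized monotone variational inequalities.

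For nonmonotone operators there is an immediate obstacle. If $A=-I$ and $C_k=X$, then (\ref{alg}) gives
\[
f^{\ast}(\nabla f(x^{k+1}))=f^{\ast}(\nabla f(x^k)+x^k)\geq f^{\ast}(\nabla f(x^k))+\|x^k\|^2 .
\]
Thus the Bregman distance $D_f(0,x^k)=f(0)+f^{\ast}(\nabla f(x^k))$ increases. Whatever $f$ is, no sequence with $x^0\neq0$ converges to the solution.

The purpose of this paper is to show that one more real variable removes the obstacle, and that a generic $f$ is then universal. Fix a unit vector $e\in X$ and put
\begin{equation}
\tau(v)=\frac{v}{\max\{1,\|v\|\}},\qquad\rho(v)=\|v\|+|\la v,e\ra| . \label{rho}
\end{equation}
The function $\rho$ is a norm with $\|v\|\leq\rho(v)\leq2\|v\|$. On $Y:=X\times\R$ define
\begin{equation}
\widehat A(x,s)=\{(v,-\rho(v)):v\in\tau(Ax)\}. \label{lift}
\end{equation}
A point $(x,s)$ is a zero of $\widehat A$ in $C\times\R$ exactly when $x$ solves Problem 1.1. The \textit{lifted proximal-projection method} is the method (\ref{alg}) for this equivalent problem, with a Legendre function $f$ on $Y$:
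\begin{equation}
y^0\in C_0\times\R,\qquad y^{k+1}\in\Proj^f_{C_{k+1}\times\R}\big(\nabla f(y^k)-\widehat Ay^k\big),\quad\forall k\in\N. \label{lalg}
\end{equation}
We write $y^k=(x^k,s_k)$. Each step uses one value of $A$ and no derivative of it.

Our main result is Theorem 4.1. It provides a dense $G_\delta$ set of smooth Legendre functions on $Y$, depending only on $X$ and $e$, with the following property. Whenever Problem 1.1 has at least one regular zero (Definition 3.2), every sequence generated by (\ref{lalg}) has finite length, and $x^k$ converges in norm to a solution. In $\R^n$, and if $C$ has interior points, every zero in $C$ at which $A$ has a nonsingular Jacobian is regular. In infinite dimension the derivative must also be coercive on a subspace of finite codimension, as compact perturbations of the identity are. Away from this one zero, whose location is unknown, only Assumption 1.1 is required of $A$.

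The consequences are collected in Section 4.3. They include locally Lipschitz equations and variational inequalities in $\R^n$, for almost every right-hand side for which a solution exists, and compact perturbations of the identity with generic right-hand side. Section 5 shows that the theorem is sharp in three respects. In $\R^n$, no continuous iteration $x^{k+1}=\Psi(x^k,Ax^k)$ solves all nonsingular linear systems from all starting points, so the extra variable is needed. Moreover, the theorem fails if either invertibility or coercivity of the derivative is omitted.

We know of no earlier global convergence theorem for the proximal-projection method in which the only global condition on the operator is closedness. The classical global methods for nonmonotone equations are the global Newton and homotopy methods \cite{CMY}, \cite{HS}, \cite{Smale76}. They use derivatives, need boundary or properness conditions, and succeed for almost every admissible starting point. Limitations of processes without auxiliary variables were found by Saari and Simon \cite{SS} and by Saari \cite{Saari}, and Proposition 5.1 is in that spirit.

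The closest precedent for our proof comes from adaptive control. Nussbaum \cite{Nuss} and M\aa rtensson \cite{Mart} stabilize unknown linear systems by letting the accumulated error drive a search through the possible gains. The search halts by itself once a suitable gain has been in force long enough. We borrow this idea: the dual of the extra variable is the accumulated residual. We also use the pole assignment theorem \cite{Sontag}. Control theory has been used in a related way in \cite{TS}, to stabilize a given equilibrium of a game by means of auxiliary states. Obtaining universal objects by a category argument is classical, see \cite{GE}.

Two difficulties are specific to the present setting. First, the Hessian of a convex function supplies only positive definite gains. We show that the extra variable, besides driving the search, supplies a rank one correction which stabilizes every regular zero along a thin cone (Proposition 3.1). Second, the search over gains and locations has to be carried out by a single convex function. It must survive perturbations of that function as well as projections onto unknown sets (Proposition 4.1).

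The functions we obtain encode an exhaustive search, and we make no claim about their efficiency. Exponential lower bounds are known already for Brouwer fixed point problems \cite{HPV}. Our theorem does not contain those of \cite{BK}, which allow degenerate zeros and non-Hilbertian spaces. Among regularized monotone problems it covers all locally Lipschitz equations (Corollary 4.4), and we assert nothing about general set-valued ones.

\section{Legendre Functions and the Lifted Proximal-Projection Method}

In this section we describe the space of functions in which genericity is understood, and we reduce convergence of (\ref{lalg}) to boundedness. The closed ball with center $a$ and radius $r$ is denoted by $B(a,r)$.

\subsection{A Baire space of Legendre functions}

Let $\mathcal E$ be the space of $C^\infty$ functions on $Y$ which, together with each of their derivatives, are bounded on bounded sets. With the topology of uniform convergence of all derivatives on bounded sets, $\mathcal E$ is a Fr\'echet space.\smallskip

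\textbf{Definition 2.1.} We denote by $\cL$ the set of supercoercive $f\in\mathcal E$ such that on each ball $\nabla^2f\geq cI$ for some $c>0$. It carries the topology induced by $\mathcal E$.\smallskip

\textbf{Lemma 2.1.} \textit{The space $\cL$ is a nonempty Baire space, and $f\mapsto f^{\ast}$ is a homeomorphism of $\cL$ onto itself.}\smallskip

\textbf{Proof.} Clearly $\|\cdot\|^2\in\cL$. For a fixed ball, the condition on $\nabla^2f$ is open in $\mathcal E$. A convex $f\in\mathcal E$ is supercoercive if and only if for each $j\in\N$ there is $r>0$ with
\begin{equation}
\inf\{f(y):\|y\|=r\}>f(0)+jr. \label{super}
\end{equation}
For fixed $j$ this condition is open too. Hence $\cL$ is a $G_\delta$ subset of $\mathcal E$, and so a Baire space.

Let $f\in\cL$. Then $\nabla f$ is a bijection with inverse $\nabla f^{\ast}$, and (\ref{super}) implies that $\nabla f^{\ast}$ maps $B(0,j)$ into $B(0,r)$. By the inverse function theorem, $f^{\ast}$ is smooth and
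\[
\nabla^2f^{\ast}=(\nabla^2f\circ\nabla f^{\ast})^{-1}.
\]
Its higher derivatives are polynomial expressions in $\nabla^2f^{\ast}$ and in derivatives of $f$ evaluated at $\nabla f^{\ast}$. Also, $f^{\ast}$ is supercoercive because $f$ is bounded on bounded sets. Thus $f^{\ast}\in\cL$.

Suppose that $f_i\to f$ in $\cL$. For large $i$, (\ref{super}) holds for $f_i$ with the same $r$. If $\nabla^2f\geq cI$ on $B(0,r)$, then for $\|\eta\|\leq j$ we get
\[
c\,\|\nabla f_i^{\ast}(\eta)-\nabla f^{\ast}(\eta)\|\leq\|\nabla f(\nabla f_i^{\ast}(\eta))-\eta\|\leq\sup_{B(0,r)}\|\nabla f-\nabla f_i\|\to0 .
\]
The expressions above now give $f_i^{\ast}\to f^{\ast}$. Since conjugation is an involution, it is a homeomorphism.\hfill$\square$

\subsection{The method in dual variables}

Let $f\in\cL$, let $g=f^{\ast}$, and let $\{y^k\}_{k\in\N}$ be generated by (\ref{lalg}). We put
\[
(\xi^k,\sigma_k)=\nabla f(y^k),\qquad\text{so that}\qquad x^k=\nabla_\xi g(\xi^k,\sigma_k).
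\]
We denote by $v^k\in\tau(Ax^k)$ the vector used at step $k$. Note that $\|v^k\|\leq1$.\smallskip

\textbf{Lemma 2.2.} \textit{There are vectors $n^k\in X$ such that}
\begin{equation}
\xi^{k+1}=\xi^k-v^k-n^k,\qquad\sigma_{k+1}=\sigma_k+\rho(v^k), \label{dual}
\end{equation}
\textit{and the following statements hold:}

($a$) \textit{If $\nabla_\xi g(\xi^k-v^k,\sigma_{k+1})\in C$, then $n^k=0$;}

($b$) \textit{If $B(a,r)\subseteq C$ and $h(\xi,\sigma):=g(\xi,\sigma)-\la\xi,a\ra$, then}
\begin{equation}
h(\xi^{k+1},\sigma_{k+1})+r\|n^k\|\leq h(\xi^k-v^k,\sigma_{k+1}). \label{desc}
\end{equation}

\textbf{Proof.} By the optimality condition for (\ref{proj}), the vector
\[
(\xi^k-v^k,\sigma_k+\rho(v^k))-(\xi^{k+1},\sigma_{k+1})
\]
is normal to $C_{k+1}\times\R$ at $y^{k+1}$. It therefore equals $(n^k,0)$, with $n^k$ normal to $C_{k+1}$ at $x^{k+1}$. This is (\ref{dual}). In case ($a$) the unconstrained minimizer in (\ref{proj}) lies in $C_{k+1}\times\R$, so $n^k=0$. In case ($b$), convexity of $h$ gives
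\[
h(\xi^k-v^k,\sigma_{k+1})-h(\xi^{k+1},\sigma_{k+1})\geq\la n^k,x^{k+1}-a\ra .
\]
The right-hand side is at least $r\|n^k\|$, because $B(a,r)\subseteq C_{k+1}$.\hfill$\square$\medskip

\textbf{Lemma 2.3.} \textit{If $\mathrm{int}\,C\neq\varnothing$ and the sequence $\{(\xi^k,\sigma_k)\}_{k\in\N}$ is bounded, then}
\begin{equation}
\sum_k\|v^k\|<\infty,\qquad\sum_k\|y^{k+1}-y^k\|<\infty, \label{length}
\end{equation}
\textit{and $\{x^k\}_{k\in\N}$ converges in norm to a solution of Problem 1.1.}\smallskip

\textbf{Proof.} The first series converges because $\|v^k\|\leq\sigma_{k+1}-\sigma_k$. Take $B(a,r)\subseteq C$ with $r>0$. The function $h$ is Lipschitz on bounded sets, so (\ref{desc}) gives
\[
h(\xi^{k+1},\sigma_{k+1})+r\|n^k\|\leq h(\xi^k,\sigma_k)+M\|v^k\|
\]
for some constant $M$. Summation yields $\sum_k\|n^k\|<\infty$. By (\ref{dual}), the dual sequence has finite length. So has $\{y^k\}_{k\in\N}$, because $\nabla g$ is Lipschitz on bounded sets. Let $\bar x=\lim_kx^k$. For large $k$ we have $\|v^k\|<1$ and hence $v^k\in Ax^k$. Assumption 1.1 gives $0\in A\bar x$ and $\bar x\in C$.\hfill$\square$

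\section{Traps and Regular Zeros}

In this section we isolate the local property of Problem 1.1 on which the convergence analysis rests, and we prove that it holds near every regular zero.

\subsection{Traps}

Let $\cS$ be the set of self-adjoint operators $S$ on $X$ such that $S\geq cI$ for some $c>0$ and $S$ differs from a multiple of $I$ by an operator of finite rank. This set is separable in the operator norm.\smallskip

\textbf{Definition 3.1.} Let $a,b\in X$, let $S\in\cS$ and let $m\geq1$ be an integer. A \textit{trap of type} $(a,S,b,m)$ for Problem 1.1 consists of a set $U$ with $B(a,1/m)\subseteq U\subseteq C$ and a function $V:U\to[0,m]$, with the following property. Whenever $x\in U$ and $v\in Ax$, we have $\|v\|\leq1$, and every point
\begin{equation}
x'=x-\varepsilon\big(Sv+\rho(v)b+\omega\big),\qquad0<\varepsilon\leq\frac1m,\quad\|\omega\|\leq\frac{\|v\|}m, \label{step}
\end{equation}
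satisfies
\begin{equation}
x'\in U\qquad\text{and}\qquad V(x')\leq V(x)-\varepsilon\|v\|. \label{trap}
\end{equation}

\textbf{Lemma 3.1.} \textit{There is a countable set $\Theta$ of types such that every problem which has a trap has one whose type is in $\Theta$.}\smallskip

\textbf{Proof.} A trap of type $(a,S,b,m)$ is also of type $(a',S',b',2m)$ whenever
\[
\|a'-a\|\leq\frac1{2m}\qquad\text{and}\qquad\|S'-S\|+2\|b'-b\|\leq\frac1{2m}.
\]
Let $a',b'$ and $S'$ range over countable dense subsets of $X$ and of $\cS$.\hfill$\square$\medskip

We say that a bounded linear operator $J$ on $X$ is \textit{essentially coercive} if there are $c>0$ and a closed subspace $X_0$ of finite codimension such that
\begin{equation}
\la Jh,h\ra\geq c\|h\|^2,\qquad\forall h\in X_0. \label{gard}
\end{equation}
In finite dimension every operator has this property, with $X_0=\{0\}$. In general it holds for the sum of a strongly monotone operator and a compact one.\smallskip

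\textbf{Definition 3.2.} A solution $z$ of Problem 1.1 is a \textit{regular zero} if there are a nonempty open cone $\Gamma\subseteq X$ and an invertible, essentially coercive operator $J$ such that $z+h\in C$ for all sufficiently small $h\in\Gamma$, and
\begin{equation}
\sup\{\|v-Jh\|:v\in A(z+h)\}=o(\|h\|)\qquad\text{as }h\to0,\ h\in\Gamma. \label{reg}
\end{equation}

Suppose that $\mathrm{int}\,C\neq\varnothing$ and that $A$ has an invertible, essentially coercive Fr\'echet derivative at a solution $z$. Then $z$ is regular, even if it lies on the boundary of $C$: take for $\Gamma$ the cone generated by an open ball in $C-z$ at positive distance from $0$. For a piecewise smooth operator it is enough that one piece containing such a cone has a derivative of this kind.

\subsection{Stabilization by a positive definite operator}

The norm $\rho$ is Fr\'echet differentiable at every $p$ with $\la p,e\ra\neq0$, and
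\[
\nabla\rho(p)=\frac p{\|p\|}+\mathrm{sign}\la p,e\ra\,e .
\]
The next lemma is the reason for the second term in $\rho$. For the Hilbert norm and $J=-I$ it would be false.\smallskip

\textbf{Lemma 3.2.} \textit{Let $\dim X\geq2$ and let $J$ be invertible. Every nonempty open subset of $X$ contains a vector $u$ such that $\la Ju,e\ra\neq0$ and the vectors $u$ and $\nabla\rho(Ju)$ are linearly independent.}\smallskip

\textbf{Proof.} Suppose not. Since $\nabla\rho$ is odd, the Gram determinant of $J^{-1}p$ and $p/\|p\|+e$ then vanishes on a nonempty open subset of the half space $\{p:\la p,e\ra>0\}$. This determinant is real analytic along segments in the half space, so it vanishes on all of it. By continuity, it vanishes at $p$ and at $-p$ for a unit vector $p\perp e$. Hence the nonzero vector $J^{-1}p$ is a multiple of both $p+e$ and $-p+e$, which is impossible.\hfill$\square$\medskip

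We use two facts from linear control theory (see \cite[Sections 3.3 and 5.1]{Sontag}). Let $M$ be a real $N\times N$ matrix and let $d\in\R^N$. By the Hautus test, the pair $(M,d)$ is controllable if and only if there is no $\phi\in\mathbb C^N\setminus\{0\}$ with $\phi^Td=0$ and $M^T\phi\in\mathbb C\phi$. By the pole assignment theorem, if $(M,d)$ is controllable, then every monic real polynomial of degree $N$ is the characteristic polynomial of $M+dc^T$ for some $c\in\R^N$.\smallskip

\textbf{Lemma 3.3.} \textit{Let $M$ be a real $N\times N$ matrix and let $d\neq0$ satisfy $M(\R^N)+\R d=\R^N$. Then there are a symmetric positive definite matrix $S_1$ and a vector $c\in\R^N$ such that all eigenvalues of $MS_1+dc^T$ equal $1$.}\smallskip

\textbf{Proof.} It suffices to make $(MS_1,d)$ controllable. This is automatic if $N=1$, so let $N\geq2$. Denote by $\Sigma$ the space of complex symmetric $N\times N$ matrices. Denote by $\mathbb P$ the projective space of $\{\phi\in\mathbb C^N:\phi^Td=0\}$, which has dimension $N-2$. Consider the algebraic set
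\[
Z=\{([\phi],\lambda,S_1)\in\mathbb P\times\mathbb C\times\Sigma:S_1M^T\phi=\lambda\phi\}.
\]
For $[\phi]\in\mathbb P$ we have $M^T\phi\neq0$, by the hypothesis on $M$ and $d$. Hence the linear map $S_1\mapsto S_1M^T\phi$ takes $\Sigma$ onto $\mathbb C^N$. Every fiber of $Z$ over $\mathbb P\times\mathbb C$ therefore has dimension $\dim\Sigma-N$, and $\dim Z\leq\dim\Sigma-1$. Consequently, some nonzero polynomial on $\Sigma$ vanishes on the projection of $Z$ into $\Sigma$. It cannot vanish at all real positive definite matrices, because they form an open subset of the real symmetric ones. Choose a positive definite $S_1$ outside that projection and apply the Hautus test.\hfill$\square$\medskip

\textbf{Lemma 3.4.} \textit{Let $J$ be invertible and essentially coercive. Let $u,\ell\in X$ be linearly independent, put $p=Ju$, and suppose that $\la\ell,p\ra=1$. Define}
\begin{equation}
W=\ell^{\perp},\qquad L:X\to W,\quad Lh=Jh-\la\ell,Jh\ra p. \label{WL}
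\end{equation}
\textit{Then there are $S\in\cS$ and an equivalent inner product $\la\cdot,\cdot\ra_W$ on $W$, with norm $|\cdot|_W$, such that $T:=LS|_W$ satisfies}
\begin{equation}
\la Tw,w\ra_W\geq3|w|_W^2,\qquad\forall w\in W. \label{lyap}
\end{equation}

\textbf{Proof.} The operator $L$ maps $X$ onto $W$ and has kernel $\R u$. Hence $L\ell\neq0$. By (\ref{gard}), the form $\la Lw,w\ra$ is coercive on $W_2:=X_0\cap W\cap p^\perp$. In particular, $L$ is injective on $W_2$ and $L(W_2)$ is closed. After replacing $W_2$ by a closed hyperplane in it, if necessary, we may assume that
\begin{equation}
L\ell\notin L(W_2). \label{notin}
\end{equation}

Let $W_1$ be the orthogonal complement of $L(W_2)$ in $W$. By the Lax--Milgram theorem, for each $w\in W$ there is exactly one $w_2\in W_2$ with $w-w_2\perp L(W_2)$. Thus $W$ is the direct sum of $W_1$ and $W_2$, and $\dim W_1<\infty$. Let $P_i$ be the orthogonal projection of $X$ onto $W_i$. The map $w\mapsto(P_1w,P_2w)$ is an isomorphism of $W$ onto $W_1\times W_2$, being the adjoint of $(w_1,w_2)\mapsto w_1+w_2$.

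Put $M=P_1L|_{W_1}$ and $d=P_1L\ell$. By (\ref{notin}), $d\neq0$. Since $P_1L$ maps $X=W_1+W_2+\R\ell$ onto $W_1$ and vanishes on $W_2$, we have $M(W_1)+\R d=W_1$. Let $S_1:W_1\to W_1$ and $c\in W_1$ be given by Lemma 3.3, and define
\[
Sh=S_1P_1h+P_2h+\la c,h\ra\ell+\la\ell,h\ra c+\beta\la\ell,h\ra\ell,\qquad h\in X.
\]
This operator is self-adjoint, and $S-I$ has finite rank. On $W$ its quadratic form is $\la S_1P_1w,P_1w\ra+\|P_2w\|^2$, which is coercive. Hence $S\in\cS$ for large $\beta$.

For $w\in W$ we have $Sw=S_1P_1w+P_2w+\la c,P_1w\ra\ell$. In the coordinates $(P_1w,P_2w)$ the operator $T$ therefore has the form
\[
\begin{pmatrix}MS_1+dc^T&0\\ \ast&P_2L|_{W_2}\end{pmatrix}.
\]
The first diagonal block has spectrum $\{1\}$ and the second is coercive. So the spectrum of $T$ lies in the open right half plane, and
\[
\la w,w'\ra_W:=\int_0^\infty\la\exp(-tT)w,\exp(-tT)w'\ra\,dt
\]
is an equivalent inner product with $2\la Tw,w\ra_W=\|w\|^2$. Keeping this inner product and multiplying $S$ by a large constant, we obtain (\ref{lyap}).\hfill$\square$

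\subsection{Connection between regular zeros and traps}

We now construct a trap in the form of a thin cone with vertex at the zero. The vector $b$ moves the point along the axis of the cone, while $S$ pulls it towards the axis.\smallskip

\textbf{Proposition 3.1.} \textit{If Problem 1.1 has a regular zero, then it has a trap.}\smallskip

\textbf{Proof.} Let $z,\Gamma,J$ be as in Definition 3.2. If $\dim X\geq2$, choose $u\in\Gamma$ by Lemma 3.2. If $\dim X=1$, take any nonzero $u\in\Gamma$. Scale $u$ so that $p:=Ju$ has $\rho(p)=1$, and put $\ell=\nabla\rho(p)$. Then $\la\ell,p\ra=1$ and $\|p\|\leq1$. Let $W,L,S,T$ and $|\cdot|_W$ be as in Lemma 3.4. If $\dim X=1$, then $W=\{0\}$ and we take $S=I$. Put
\[
b=u-Sp .
\]

For $x=z+h$ we use the coordinates $r=\la\ell,Jh\ra$ and $w=Lh$. Thus $Jh=rp+w$ and $h=ru+J^{-1}w$. For $\gamma>0$ and $r_0\in(0,1/2]$ define
\[
U=\{z+h:0<r\leq r_0,\ |w|_W\leq\gamma r\},\qquad V(z+h)=4r .
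\]
The set $U$ has nonempty interior. If $\gamma$ and $r_0$ are small, then $U\subseteq(z+\Gamma)\cap C$ and, by (\ref{reg}),
\begin{equation}
\|v\|\leq2r\leq1,\qquad\forall x\in U,\ \forall v\in Ax. \label{v2r}
\end{equation}

Let $x\in U$, $v\in Ax$ and $\|\omega\|\leq\|v\|/m$, and denote $\Delta=Sv+\rho(v)b+\omega$. Since $SJh+rb=ru+Sw$, we have
\[
\|\Delta-ru-Sw\|\leq(\|S\|+2\|b\|)\,\|v-Jh\|+\|b\|\,r\,\big|\rho(p+w/r)-1\big|+\frac{2r}m .
\]
Because $\la\nabla\rho(p),w\ra=0$, the quantity $|\rho(p+w/r)-1|$ is $o(\gamma)$ as $\gamma\to0$, uniformly on $U$. Given $\eta>0$, we can therefore choose first $\gamma\leq\eta$, then $r_0$ by (\ref{reg}), and then $m$, so that
\[
\|\Delta-ru-Sw\|\leq\eta\gamma r
\]
for all such $x,v,\omega$. Recall that $\la\ell,Ju\ra=1$, $Lu=0$ and $|w|_W\leq\eta r$. With $\eta$ small enough we obtain
\begin{equation}
|\la\ell,J\Delta\ra-r|\leq\frac r2,\qquad|L\Delta-Tw|_W\leq\frac{\gamma r}2. \label{err}
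\end{equation}
Increase $m$ so that $m\geq2$, so that $U$ contains a ball $B(a,1/m)$, and so that
\[
|w-\varepsilon Tw|_W\leq(1-2\varepsilon)|w|_W,\qquad\forall w\in W,\ \forall\varepsilon\in(0,1/m].
\]
The last requirement can be met because of (\ref{lyap}).

Let $r',w'$ be the coordinates of $x'=x-\varepsilon\Delta$. By (\ref{err}),
\[
0<\Big(1-\frac{3\varepsilon}2\Big)r\leq r'\leq\Big(1-\frac\varepsilon2\Big)r
\]
and
\[
|w'|_W\leq(1-2\varepsilon)\gamma r+\frac{\varepsilon\gamma r}2=\gamma\Big(1-\frac{3\varepsilon}2\Big)r\leq\gamma r'.
\]
Hence $x'\in U$. By (\ref{v2r}), $V(x')\leq V(x)-2\varepsilon r\leq V(x)-\varepsilon\|v\|$. Finally, $0\leq V\leq2\leq m$ on $U$.\hfill$\square$

\section{Convergence Analysis of the Lifted Proximal-Projection Method}

In this section we show that a generic Legendre function leads the iterates into a trap, unless they converge before reaching it.

\subsection{A density result}

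In view of Lemma 2.3, the property we need is the following.\smallskip

\textbf{Definition 4.1.} Let $\theta=(a,S,b,m)$ be a type. A function $f\in\cL$ is \textit{$\theta$-confining} if $\{\nabla f(y^k)\}_{k\in\N}$ is bounded whenever the data satisfy Assumption 1.1, the problem has a trap of type $\theta$, and $\{y^k\}_{k\in\N}$ is generated by (\ref{lalg}) with $\|\nabla f(y^0)\|\leq m$.\smallskip

\textbf{Proposition 4.1.} \textit{For each type $\theta$, the set of $\theta$-confining functions contains an open dense subset of $\cL$.}\smallskip

\textbf{Proof.} By Lemma 2.1 we may work with conjugates. Fix $\bar g\in\cL$ and $t\geq m$. We shall find $g_1\in\cL$, equal to $\bar g$ on $B(0,t)$, such that $g^{\ast}$ is $\theta$-confining for all $g$ in a neighborhood of $g_1$. Since $t$ can be arbitrarily large, this proves the proposition.

For a differentiable function $h$ on $Y$ put
\[
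\cD h=\|\nabla_\xi h\|+\partial_\sigma h .
\]
This is the largest derivative of $h$ in a direction $(w,1)$ with $\|w\|\leq1$. It is sublinear in $\nabla h$, and $\cD h\leq2\|\nabla h\|$.\smallskip

\textit{Step 1: Reduction to quadratic growth.} Take a smooth function $\chi$ on $\R$ which equals $1$ on $(-\infty,t^2+1]$ and $0$ on $[t^2+2,\infty)$. Take a smooth convex $\psi$ with $\psi=0$ on $(-\infty,t^2]$ and $\psi'=1$ on $[t^2+1,\infty)$. For large $N$, the function
\[
g_0=\chi(\|\cdot\|^2)\,\bar g+N\psi(\|\cdot\|^2)
\]
has a bounded Hessian and satisfies $\nabla^2g_0\geq\kappa_0I$ on $Y$ for some $\kappa_0>0$. It equals $\bar g$ on $B(0,t)$.

Put $h_0(\xi,\sigma)=g_0(\xi,\sigma)-\la\xi,a\ra$. This function grows quadratically, while its gradient grows at most linearly. Hence there is $c>0$ such that, on all of $Y$,
\begin{equation}
h_0(\xi,\sigma)\geq\frac{\kappa_0}4\|(\xi,\sigma-t)\|^2+1-c\qquad\text{and}\qquad\cD h_0\leq h_0+c. \label{h0}
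\end{equation}
Define $\lambda(\sigma)=\Lambda\exp(\sigma)-c-2$ for $\sigma\leq t$, where $\Lambda>0$ is so large that
\begin{equation}
h_0(\xi,\sigma)\leq\lambda(\sigma)-1\qquad\text{on }B(0,m). \label{start}
\end{equation}

\textit{Step 2: Insertion of a quadratic piece.} Let
\[
Q(\xi,\sigma)=\tfrac12\la S\xi,\xi\ra-\sigma\la b,\xi\ra+\tfrac12\big(1+\la S^{-1}b,b\ra\big)\sigma^2 .
\]
There are $\kappa_1,\kappa_2>0$ with $\kappa_1I\leq\nabla^2Q\leq\kappa_2I$. For $\varepsilon>0$ put
\[
R=\Big(\frac{2(\Lambda\exp(t)+5)}{\kappa_1\varepsilon}\Big)^{1/2}.
\]
Since $\varepsilon R\to0$ as $\varepsilon\to0$, we can fix $\varepsilon$ such that
\begin{equation}
\varepsilon\leq\frac1m,\qquad\varepsilon\kappa_2\leq\frac{\kappa_0}2,\qquad\varepsilon\kappa_2R\leq\frac1{2m}. \label{eps}
\end{equation}
Consider the bounded convex set
\[
\Xi=\Big\{(\xi,\sigma):\|\xi\|\leq R+1+\frac m\varepsilon,\quad t+1\leq\sigma\leq t+5+\frac{2m}\varepsilon\Big\}.
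\]
Next choose $K>0$ such that
\begin{equation}
K\geq c+1+\sup_\Xi h_0\quad\text{and}\quad K\geq\sup\{\cD h_0(\xi,\sigma):\|(\xi,\sigma-t)\|\leq R\}. \label{K}
\end{equation}

Let $\mu$ be a smooth convex function on $\R$ with $\mu(s)=\max\{s,0\}$ for $|s|\geq1$. Then $\mu\geq0$ and $0\leq\mu'\leq1$. Define
\[
\varphi(\xi,\sigma)=\varepsilon Q(\xi,\sigma-t)+K(\sigma-t)-c,
\]
\[
h_1=\varphi+\mu(h_0-\varphi),\qquad g_1(\xi,\sigma)=h_1(\xi,\sigma)+\la\xi,a\ra .
\]
Thus $h_1$ is a smoothed maximum of $h_0$ and $\varphi$. With $\nu=\mu'(h_0-\varphi)\in[0,1]$ we have
\begin{equation}
\nabla h_1=\nu\nabla h_0+(1-\nu)\nabla\varphi,\qquad\nabla^2h_1\geq\nu\nabla^2h_0+(1-\nu)\nabla^2\varphi. \label{mix}
\end{equation}
So $h_1$ is strongly convex and $g_1\in\cL$.

By (\ref{h0}) and (\ref{eps}), we have $\varphi\leq h_0-1$ when $\sigma\leq t$. Therefore $h_1=h_0$ on that half space, and $g_1=\bar g$ on $B(0,t)$. By (\ref{K}), we have $\varphi\geq h_0+1$ on $\Xi$. Therefore $h_1$ and $\varphi$ agree on $\Xi$, together with their derivatives.\smallskip

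\textit{Step 3: A barrier.} Extend $\lambda$ by setting $\lambda(\sigma)=\lambda(t)+(K+2)(\sigma-t)$ for $\sigma>t$. The set
\[
\Omega=\{(\xi,\sigma):-m\leq\sigma\leq t+3,\ h_1(\xi,\sigma)\leq\lambda(\sigma)+1\}
\]
is closed and bounded. If $(\xi,\sigma)\in\Omega$ and $\sigma>t$, then the inequality $\varphi\leq h_1$ gives
\[
\varepsilon Q(\xi,\sigma-t)\leq\lambda(t)+7+c=\Lambda\exp(t)+5 .
\]
By the choice of $R$ and by (\ref{eps}), at such points we have
\begin{equation}
\|(\xi,\sigma-t)\|\leq R\qquad\text{and}\qquad\varepsilon\|\nabla Q(\xi,\sigma-t)\|\leq\frac1{2m}. \label{small}
\end{equation}

We deduce that
\begin{equation}
\cD h_1(\xi,\sigma)\leq\lambda'(\sigma)-1\qquad\text{for }(\xi,\sigma)\in\Omega,\ \sigma\neq t. \label{bar}
\end{equation}
Indeed, if $\sigma<t$, then (\ref{h0}) gives $\cD h_1\leq h_0+c\leq\lambda+1+c=\lambda'-1$. If $\sigma>t$, then (\ref{K}) and (\ref{small}) give $\cD h_0\leq K$ and $\cD\varphi\leq K+1$. By (\ref{mix}), it follows that $\cD h_1\leq K+1=\lambda'-1$.\smallskip

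\textit{Step 4: The iterates.} Put $\delta=\varepsilon/(3m)\leq1/3$. Let $g\in\cL$ be such that $g-g_1$ and its first two derivatives have norm at most $\delta$ on the bounded set $\Omega\cup\Xi$. These functions form a neighborhood of $g_1$, which does not depend on the problem data.

Let $f=g^{\ast}$ and $h(\xi,\sigma)=g(\xi,\sigma)-\la\xi,a\ra$. Consider a problem with a trap $(U,V)$ of type $\theta$, and a sequence (\ref{lalg}) with $\|(\xi^0,\sigma_0)\|\leq m$.\smallskip

\textit{Claim 1: If $\sigma_j<t+1$ for all $j<k$, then $(\xi^k,\sigma_k)\in\Omega$ and $h(\xi^k,\sigma_k)\leq\lambda(\sigma_k)$.}\smallskip

For $k=0$ this follows from (\ref{start}). Suppose that the conclusion holds for $k$ and that $\sigma_k<t+1$. Consider the path made of the segment from $(\xi^k,\sigma_k)$ to $(\xi^k-v^k,\sigma_{k+1})$, followed by the segment from there to $(\xi^{k+1},\sigma_{k+1})$. Since $\rho(v^k)\leq2$, it lies in the slab $-m\leq\sigma\leq t+3$.

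We check that $h\leq\lambda$ on every initial part of the path which is contained in $\Omega$. The first segment, unless it is a point, has a direction $(w,1)$ with $\|w\|\leq1$. By (\ref{bar}), we have $\cD h-\lambda'\leq2\delta-1<0$ at the points of $\Omega$ with $\sigma\neq t$. So $h-\lambda$ does not increase along the first segment while it stays in $\Omega$. On the second segment $\sigma$ is constant. By (\ref{desc}) and convexity, $h$ nowhere exceeds its value at the beginning of that segment.

At the end of such an initial part we thus have $h_1\leq h+\delta<\lambda+1$. Unless the part is the whole path, it can be prolonged inside $\Omega$. Since $\Omega$ is closed, it contains the whole path, and Claim 1 follows.

If $\sigma_k<t+1$ for all $k$, then the dual sequence stays in $\Omega$ and is bounded. Otherwise, let $k_0$ be the first index with $\sigma_{k_0}\geq t+1$. By Claim 1, $(\xi^{k_0},\sigma_{k_0})\in\Omega$. Hence $\sigma_{k_0}\leq t+3$ and, by (\ref{small}), $\|\xi^{k_0}\|\leq R$. So this point lies in $\Xi$, and (\ref{small}) gives
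\[
\|x^{k_0}-a\|=\|\nabla_\xi h(\xi^{k_0},\sigma_{k_0})\|\leq\frac1{2m}+\delta\leq\frac1m .
\]
Therefore $x^{k_0}\in U$.\smallskip

\textit{Claim 2: For every $k\geq k_0$ we have $x^k\in U$ and}
\begin{equation}
\xi^k=\xi^{k_0}-\sum_{j=k_0}^{k-1}v^j,\qquad\varepsilon\sum_{j=k_0}^{k-1}\|v^j\|\leq V(x^{k_0})-V(x^k). \label{ind}
\end{equation}

This is clear for $k=k_0$. Suppose that it holds for $k$. Then $\sum_{j=k_0}^{k-1}\|v^j\|\leq m/\varepsilon$. By (\ref{dual}) and $\|v^k\|\leq1$, both $(\xi^k,\sigma_k)$ and $(\xi^k-v^k,\sigma_{k+1})$ belong to $\Xi$. The segment joining them has length at most $3\|v^k\|$, and on it $\|\nabla^2g-\varepsilon\nabla^2Q\|\leq\delta$. Integrating along this segment, we get
\[
\nabla_\xi g(\xi^k-v^k,\sigma_{k+1})=x^k-\varepsilon\big(Sv^k+\rho(v^k)b+\omega\big),\qquad\|\omega\|\leq\frac{3\delta}\varepsilon\|v^k\|=\frac{\|v^k\|}m .
\]
The truncation is inactive on $U$, so $v^k\in Ax^k$. The point just computed is thus of the form (\ref{step}), and it belongs to $U\subseteq C$. By Lemma 2.2($a$), $n^k=0$ and this point is $x^{k+1}$. Now (\ref{trap}) gives (\ref{ind}) for $k+1$, which proves Claim 2.

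By (\ref{ind}) and (\ref{dual}), the dual sequence is bounded in this case too. Hence $f$ is $\theta$-confining.\hfill$\square$

\subsection{A convergence theorem for the lifted proximal-projection method}

We can now prove the main result. Note the order of the quantifiers: the set $\cU$ is chosen before the operator, the constraints and the starting point.\smallskip

\textbf{Theorem 4.1.} \textit{Let $X$ be a separable real Hilbert space. There is a dense $G_\delta$ subset $\cU$ of $\cL$ with the following property. Let $f\in\cU$, and let $A$, $C$ and $\{C_k\}_{k\in\N}$ satisfy Assumption 1.1. Suppose that Problem 1.1 has a regular zero or, more generally, a trap. Then every sequence $y^k=(x^k,s_k)$ generated by the lifted proximal-projection method} (\ref{lalg}) \textit{has the following properties:}\smallskip

($i$) \textit{It has finite length and converges in norm to a zero of $\widehat A$ in $C\times\R$;}

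($ii$) \textit{The sequence $\{x^k\}_{k\in\N}$ converges in norm to a solution of Problem 1.1;}

($iii$) $\sum_k\mathrm{dist}(0,Ax^k)<\infty$.\smallskip

\textbf{Proof.} Let $\Theta$ be the countable set of Lemma 3.1. For $\theta\in\Theta$, let $\cU_\theta$ be the open dense set given by Proposition 4.1. By Lemma 2.1, the set $\cU:=\bigcap_{\theta\in\Theta}\cU_\theta$ is a dense $G_\delta$ subset of $\cL$.

Let $f\in\cU$ and let $\{y^k\}_{k\in\N}$ be as in the statement. By Proposition 3.1, the problem has a trap. A trap of type $(a,S,b,m)$ is also of type $(a,S,b,m')$ for every $m'\geq m$. We may therefore assume that $m\geq\|\nabla f(y^0)\|$. The proof of Lemma 3.1 only increases $m$, so we may also assume that the type belongs to $\Theta$. Since $f$ is confining for this type, the sequence $\{\nabla f(y^k)\}_{k\in\N}$ is bounded.

The existence of a trap implies that $\mathrm{int}\,C\neq\varnothing$. Lemma 2.3 now gives ($i$) and ($ii$). It also gives ($iii$), because $v^k\in Ax^k$ for large $k$.\hfill$\square$\medskip

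\textbf{Remark 4.1.} The limit need not be the regular zero whose existence is assumed. The problem may have other solutions, and the sequence may converge to one of them before it is led to the trap.

\subsection{Consequences of Theorem 4.1}

In this subsection one function $f\in\cU$ is fixed. We say that (\ref{lalg}) \textit{solves} a problem if ($i$)--($iii$) hold for every sequence it generates. In finite dimension, the regularity hypothesis holds for almost all solvable locally Lipschitz equations.\smallskip

\textbf{Corollary 4.1.} \textit{Let $X=\R^n$, let $\Phi:\R^n\to\R^n$ be locally Lipschitz, and let $C$ and $C_k$ be as in Assumption 1.1. For Lebesgue almost every $q\in\Phi(C)$, the method} (\ref{lalg}) \textit{with $A=\Phi-q$ solves the problem $\Phi(x)=q$, $x\in C$.}\smallskip

\textbf{Proof.} Let $E$ consist of the boundary points of $C$, the points where $\Phi$ is not differentiable, and the points where its Jacobian is singular. The first two sets are null, by convexity of $C$ and by Rademacher's theorem. Hence their images under $\Phi$ are null. The image of the third is null by the area formula (see \cite[Chapter 3]{EG}). If $q\in\Phi(C)\setminus\Phi(E)$, then every solution is a regular zero, and Theorem 4.1 applies.\hfill$\square$\medskip

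The next result concerns variational inequalities, with neither monotonicity nor regularization. It uses Robinson's normal map \cite{Rob}. We denote by $P_D$ the metric projection onto $D$.\smallskip

\textbf{Corollary 4.2.} \textit{Let $D\subseteq X=\R^n$ be nonempty, closed and convex, and let $B:D\to\R^n$ be locally Lipschitz. For almost every $q$ for which the variational inequality}
\begin{equation}
\text{find }w\in D\text{ such that }\la Bw-q,w'-w\ra\geq0,\quad\forall w'\in D, \label{vi}
\end{equation}
\textit{has a solution, the following holds. For every sequence generated by} (\ref{lalg}) \textit{with $C_k=C=\R^n$ and}
\[
Ax=B(P_Dx)+x-P_Dx-q,
\]
\textit{the points $P_Dx^k$ converge to a solution of} (\ref{vi}).\smallskip

\textbf{Proof.} If $Ax=0$, then $P_Dx$ solves (\ref{vi}). If $w$ solves (\ref{vi}), then $w+q-Bw$ is a zero of $A$. Apply Corollary 4.1 to $\Phi=B\circ P_D+I-P_D$.\hfill$\square$\medskip

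The remaining two corollaries hold in every separable Hilbert space. In both we take $C_k=C=X$.\smallskip

\textbf{Corollary 4.3.} \textit{Let $\Phi:X\to X$ be of class $C^1$, with an essentially coercive derivative at each point. For all $q\in\Phi(X)$ outside a meager subset of $X$, the method} (\ref{lalg}) \textit{with $A=\Phi-q$ solves the equation $\Phi(x)=q$. This applies, in particular, when $I-\Phi$ is a compact $C^1$ mapping.}\smallskip

\textbf{Proof.} An operator satisfying (\ref{gard}) becomes coercive when a large multiple of the orthogonal projection onto $X_0^\perp$ is added to it. It is therefore Fredholm of index zero. By the Sard--Smale theorem \cite{Smale65}, the critical values of a $C^1$ Fredholm mapping of index zero on a separable Banach space form a meager set. If $q$ is not a critical value, then the derivative at each solution is onto, and hence invertible. So Theorem 4.1 applies. The last statement holds because the derivative of a compact mapping is a compact operator.\hfill$\square$\medskip

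Traps can exist at zeros where the operator is not differentiable. This allows us to treat regularized monotone equations with no exceptional set, and with no knowledge of Lipschitz constants.\smallskip

\textbf{Corollary 4.4.} \textit{Let $B:X\to X$ be monotone and locally Lipschitz, and let $\alpha>0$. The method} (\ref{lalg}) \textit{with $A=B+\alpha I$ solves the equation $Bx+\alpha x=0$.}\smallskip

\textbf{Proof.} By Minty's theorem \cite{Minty}, $A$ has a unique zero $z$. Choose $N>0$ and a ball $U$ with center $z$ on which $\|Ax\|\leq N\|x-z\|\leq1$. We also have $\la Ax,x-z\ra\geq\alpha\|x-z\|^2$. Take $S=I$, $b=0$ and $m\geq(2N+4N^2)/\alpha$. For $x\in U$, the point (\ref{step}) satisfies
\[
\|x'-z\|^2\leq\Big(1-2\varepsilon\Big(\alpha-\frac Nm\Big)+4\varepsilon^2N^2\Big)\|x-z\|^2\leq(1-\varepsilon\alpha)\|x-z\|^2 .
\]
Hence, for large $m$, the set $U$ and the function $V(x)=(2N/\alpha)\|x-z\|$ form a trap of type $(z,I,0,m)$.\hfill$\square$

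\section{Sharpness of the Convergence Theorem}

In this section we show that the extra variable and the two conditions on the derivative in Definition 3.2 are needed. We take $C_k=C=X$ throughout.

\subsection{The extra variable cannot be omitted}

We saw in Section 1 that (\ref{alg}) fails for $A=-I$. The following result shows that no continuous modification of the iteration on $\R^n$ itself is universal, even for linear problems.\smallskip

\textbf{Proposition 5.1.} \textit{There is no continuous mapping $\Psi:\R^n\times\R^n\to\R^n$ such that, for every invertible matrix $J$ and all $z,x^0\in\R^n$, the sequence $x^{k+1}=\Psi(x^k,J(x^k-z))$ converges to $z$.}\smallskip

\textbf{Proof.} Suppose that $\Psi$ exists, and put $F(x,v)=x-\Psi(x,v)$. Then $F(x,v)\neq0$ whenever $v\neq0$. Otherwise the choice $J=I$, $z=x-v$, $x^0=x$ would give a constant sequence different from $z$.

Let $z=0$ and $T(x)=\Psi(x,Jx)$. Let $O$ be the open unit ball. The homotopy $F(sx,Jx)$, $0\leq s\leq1$, has no zeros on the boundary of $O$. Hence the Brouwer degree satisfies
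\begin{equation}
\deg(I-T,O,0)=\mathrm{sign}(\det J)\,\deg(F(0,\cdot),O,0). \label{deg}
\end{equation}
We show that the left-hand side equals $1$ for every $J$. This contradicts (\ref{deg}), since $\det J$ can have either sign.

All orbits of $T$ converge to $0$. By compactness, each point of $\overline O$ returns to $O$ within a bounded number of steps. So the orbits which start in $\overline O$ stay in a compact set $D$. Let $O'\supseteq D$ be an open ball. Again by compactness, each point of $\overline{O'}$ reaches $O$ within a bounded number of steps. Thus, for all large $p$, we have $T^p(\overline{O'})\subseteq O'$ and so $\deg(I-T^p,O',0)=1$.

The origin is the only fixed point of $T$ and of $T^p$. By the mod $p$ theorem (\cite{Stein}, \cite{ZK}), if $p$ is prime and a fixed point of $T$ is isolated among the fixed points of $T^p$, then its indices for $T$ and for $T^p$ are congruent modulo $p$. Therefore $\deg(I-T,O,0)\equiv1\pmod p$ for all large primes $p$, and this degree equals $1$.\hfill$\square$

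\subsection{The conditions on the derivative cannot be omitted}

The next result concerns convergence of the whole sequence $\{y^k\}_{k\in\N}$, as asserted in Theorem 4.1($i$). In ($a$) the derivative at the zero is essentially coercive but not invertible. In ($b$) it is invertible.\smallskip

\textbf{Proposition 5.2.} \textit{Let $f\in\cL$ and $y^0\in Y$ be arbitrary.}

($a$) \textit{If $X=\R^n$ with $n\geq2$, then for almost every $z$ the sequence} (\ref{lalg}) \textit{for the operator $Ax=\|x-z\|^2e$ does not converge;}

($b$) \textit{If $\dim X=\infty$, then there are an orthogonal operator $J$ and a point $z$ such that the sequence} (\ref{lalg}) \textit{for the operator $Ax=J(x-z)$ is unbounded.}\smallskip

\textbf{Proof.} ($a$) By (\ref{dual}), whatever $z$ is, the sequence $\{y^k\}_{k\in\N}$ lies on the smooth curve
\[
\{\nabla f^{\ast}(\xi^0-se,\sigma_0+2s):s\geq0\},
\]
which is a closed subset of $Y$. If the sequence converges, then $\sigma_k$ converges. Hence $v^k\to0$ and $x^k\to z$. So $z$ belongs to the projection of the curve into $\R^n$, which is a null set.

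($b$) Let $\{w_j\}_{j\geq0}$ be an orthonormal basis of $X$ and put $q=\sum_jw_j/(j+1)$. We build $J$ while the method runs, in the manner of the resisting oracles of \cite{NY}. Suppose that $y^k$ and orthonormal vectors $u_j$, $j<2k$, are known. Add two vectors $u_{2k},u_{2k+1}$ to the orthonormal system so that its span contains $x^k$ and $w_k$. Define $Ju_j=w_j$ on this span. This determines $Ax^k:=Jx^k-q$, and hence $y^{k+1}$.

In the end $\{u_j\}_{j\geq0}$ is an orthonormal basis, so $J$ is orthogonal. The sequence we have built is the one generated for $Ax=J(x-z)$ with $z=J^{-1}q$. Since $Jx^k\perp w_{2k+2}$, we have $\|v^k\|\geq1/(2k+3)$. By (\ref{dual}), $\sigma_k\to\infty$. As $\nabla f$ is bounded on bounded sets, the sequence $\{y^k\}_{k\in\N}$ is unbounded.\hfill$\square$

\end{document}
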